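# Federated Algorithm With A Hybrid Entropy Approach: Fed-Hyb

Claude

*Autonomous unpublished manuscript*

## 1 Federated Learning

### 1.1 Introduction

In Federated Learning (FL), nodes keep their data and exchange models. We study a node that predicts by averaging the models it receives, when only a random set of $K$ out of $N$ nodes is active in each round. How much must it lose over $T$ rounds, compared with the best of all $N$ nodes?

We answer this question up to an additive term that depends only on $K/N$. For all $1\le K<N$ and $T\ge 4(1-K/N)^{-2}\log N$, the minimax regret is

$$\Big(1-\frac KN\Big)T+\kappa\Big(\frac KN\Big)\log N\pm O\Big(\frac{K}{N-K}\Big),$$

where $\kappa$ is an explicit function and the implied constant is at most 8. In particular, no $\sqrt T$ term is needed. The bound is attained by an algorithm that we call *Fed-Hyb*.

### 1.2 Challenges in Federated Learning

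Three difficulties shape the problem.

#### 1.2.1 Stragglers:

The best node may be inactive when its model is needed.

#### 1.2.2 Non-IID data:

Different nodes may need different models. We allow arbitrary data sequences and give each node its own weights.

#### 1.2.3 Communication costs:

Evaluating an inactive node's model requires fetching it later. We therefore also treat the case in which inactive nodes are never evaluated.

The next section recalls the theorem that we improve.

## 2 Previous work on Federated Learning

Kesanapalli and Bharath [1] proposed *Fed-Exp*, which averages the active nodes' local models with exponential weights. Their Theorem 1 states the regret bound

$$\frac1\eta\sum_{t=1}^T\log\Big(\frac{(K-1)^2K}{N}e^{\eta(L_{max,t}-L_{min,t})}+1\Big)+\frac{\eta T}8+cK\sqrt T+\frac{\log N}\eta+\Big(1-\frac KN\Big)L_T. \tag{1}$$

Here $\eta$ and $c$ are parameters, and $L_{max,t}$ and $L_{min,t}$ are the extreme cumulative losses. The quantity $L_T\le T$ bounds the gap in cumulative loss between the best node of a $K$-set and the best node overall.

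For $K\ge2$ and any $\eta$, the first two terms together grow at least linearly in $T$. They exceed the trivial bound $T$ once $(K-1)^2K\ge7N$. The authors note that the rate is unsatisfactory and leave its improvement open.

## 3 Online Learning

### 3.1 Background to Online Learning

Without stragglers, exponential weights have regret at most $\sqrt{(T/2)\log N}$, and this is asymptotically optimal [2]. Experts that may be unavailable are called *sleeping experts* [3, 4]. They are usually compared with the best ranking of the experts, since regret against the best expert can be linear.

Write $\alpha=K/N$. The closest results we know give the following bounds against the best expert.

- Kanade, McMahan and Bryan [5] obtain ranking regret $O(\sqrt{T\log N})$ under stochastic availability. Applying the exponential-weights bound within each $K$-set gives, in our setting,
$$(1-\alpha)L_T+\sqrt{(T/2)\log K}. \tag{2}$$
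- Neu and Valko [6, Corollary 2] allow only the available losses to be observed. Their result gives $(1-\alpha)L_T+O(\sqrt{T\log N/\alpha})$.
- The Hedge bound $(\eta L^*+\log N)/(1-e^{-\eta})$ of [7], where $L^*$ is the best cumulative loss, yields a horizon-free second term. Following Hedge's sampled expert whenever it is active gives
$$(1-\alpha)T+\frac{\log N}{\eta_1},\qquad\text{where }\frac{\eta_1}{1-e^{-\eta_1}}=\frac1\alpha. \tag{3}$$

In the worst case $L_T=T$, so the first two bounds exceed the minimax regret by order $\sqrt T$. Our results show that the coefficient of $\log N$ in (3) is too large by a factor asymptotic to 4 as $\alpha\to1$, and to $\log(1/\alpha)$ as $\alpha\to0$.

### 3.2 Regret

Node $j$ has a local model $\Gamma_{j,t}$ and predicts with a refined model $\hat\theta_{j,t}$. Write $\mathcal L_{i,t}(\theta)$ for the loss of $\theta$ on the round-$t$ data of node $i$. There are two benchmarks:

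$$\mathcal R_{i,T}=\mathbb E\sum_{t=1}^T\mathcal L_{i,t}(\hat\theta_{i,t})-\min_j\sum_{t=1}^T\mathcal L_{i,t}(\Gamma_{j,t}),$$

$$\mathcal R^{ref}_{i,T}=\sum_{t=1}^T\mathcal L_{i,t}(\hat\theta_{i,t})-\min_j\sum_{t=1}^T\mathcal L_{i,t}(\hat\theta_{j,t}).$$

Bound (1) is stated for $\mathbb E\mathcal R^{ref}_{i,T}$, and its term $cK\sqrt T$ pays for passing from refined to local models. On its own, $\mathcal R^{ref}_{i,T}$ can be made zero by having every node output the same model, however poor. We therefore determine the minimax value of $\mathcal R_{i,T}$, and then control both regrets together.

## 4 Fed-Hyb

### 4.1 Motivation

Bounds (1) and (2) add the cost of learning to the cost of stragglers. An adversary, however, cannot collect both in full in the same round. Learning is costly when many nodes are candidates for being the best, and then some of them are likely to be active. Stragglers are costly when one node dominates, and then little remains to be learnt. Fed-Hyb charges both costs to a single budget per round.

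### 4.2 Problem Setting

- There are $N\ge2$ nodes. The active sets $\mathcal S_1,\mathcal S_2,\dots$ are independent uniform $K$-subsets of $\{1,\dots,N\}$.
- The losses are convex with values in $[0,1]$, as the use of Hoeffding's lemma in [1] also requires. We need no smoothness.
- The losses and local models are arbitrary sequences fixed in advance. Like the proof in [1], we use nothing about how the local models are trained.
- Fix a node $i$. Put $\ell_{j,t}=\mathcal L_{i,t}(\Gamma_{j,t})$ and $L_{j,t}=\sum_{s\le t}\ell_{j,s}$. From now on, $L_T=\max_{|S|=K}\min_{j\in S}L_{j,T}-\min_jL_{j,T}$.
- An *aggregation rule* sees $\mathcal S_t$ and its past observations. It chooses a probability vector $w_t$ supported on $\mathcal S_t$, possibly at random, and outputs $\hat\theta_{i,t}=\sum_jw_{j,t}\Gamma_{j,t}$.
- It then observes $\ell_{j,t}$ for $j\in\mathcal O_t$. Under *full feedback*, as in [1], $\mathcal O_t=\{1,\dots,N\}$. Under *active feedback*, $\mathcal O_t=\mathcal S_t$. Let $\beta=\mathbb P(j\in\mathcal O_t)$, which is $1$ or $\alpha$ respectively.
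- $V_T$ is the infimum over aggregation rules of the supremum of $\mathcal R_{i,T}$ over instances.

### 4.3 Algorithm

The algorithm has one parameter $a\in(0,1)$, normally $a=\alpha$. Put $\varepsilon=1-a$, and let $\eta>0$ be the unique solution of

$$\frac{r-1-\log r}{\eta}=\varepsilon,\qquad r=\frac{\eta}{1-e^{-\eta}}. \tag{4}$$

Define

$$\kappa=\kappa(a)=\frac1\eta,\qquad b=\frac{\log r}{\eta},\qquad A=\frac{2b^2}{a\varepsilon},$$

$$f(x)=\kappa\, x\log x+A(1-x)\log(1-x).$$

Start with $\tilde L_{j,0}=0$ for all $j$.

**for** $t=1,2,\dots$ **do**

- Let $p_t$ minimise $\sum_j\big(p_j\tilde L_{j,t-1}+f(p_j)\big)$ over probability vectors $p$.
- Output
$$\hat\theta_{i,t}=\frac{\sum_{j\in\mathcal S_t}p_{j,t}\Gamma_{j,t}}{\sum_{j\in\mathcal S_t}p_{j,t}}. \tag{5}$$
- Set $\tilde L_{j,t}=\tilde L_{j,t-1}+(\ell_{j,t}-b)\mathbf 1\{j\in\mathcal O_t\}$.

### 4.4 Explanation

Step (5) is the averaging step of Fed-Exp, and setting $A=0$ would give exponential weights. The left side of (4) is the exact quantity that Hoeffding's lemma bounds by $\eta/8$. Thus (4) spends the whole budget $\varepsilon$ on learning.

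The second term of $f$ slows the movement of large weights. This frees enough of the budget to cover the absence of heavily weighted nodes. The term adds at most $A$ to the range of the regulariser, whatever $N$ is. Zimmert, Luo and Wei [8] used the same complementary entropy term for semi-bandits.

The shift by $b$ amounts to assigning loss $b$ to every unobserved node. The weights are $p_{j,t}=(f')^{-1}(\lambda_t-\tilde L_{j,t-1})$, where the scalar $\lambda_t$ is found by bisection.

### 4.5 Theoretical Guarantees

The coefficient $\kappa$ satisfies

$$\kappa(a)\le\min\Big\{\frac1{8(1-a)},\ \frac{a}{\log(1/a)}\Big\}. \tag{6}$$

It is asymptotic to the first expression as $a\to1$ and to the second as $a\to0$. Our main result is the following pair of bounds.

**Theorem 1.** *Regret Bound of Fed-Hyb.* Let $a\in(0,1)$ with $a\le K/N$. For every $T$ and either kind of feedback,

$$\mathcal R_{i,T}\le(1-a)T+\frac1\beta\Big(\kappa(a)\log N+\frac{\min\{2a,1\}}{1-a}\Big).$$

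**Theorem 2.** *Minimax Regret.* Let $1\le K<N$ and $T\ge4(1-K/N)^{-2}\log N$. Under full feedback,

$$-\frac{8K}{N-K}\ \le\ V_T-\Big(1-\frac KN\Big)T-\kappa\Big(\frac KN\Big)\log N\ \le\ \frac{2K}{N-K}.$$

The error is negligible compared with the logarithmic term whenever $N\to\infty$ and $K=N^{1-o(1)}$.

Theorem 1 also shows that a small fraction of stragglers costs nothing to leading order. Suppose that $1-K/N\le\varepsilon$, where $\varepsilon=\sqrt{(\log N+8)/(8T)}<1$. Under full feedback, the choice $a=1-\varepsilon$ gives $\mathcal R_{i,T}\le\sqrt{T(\log N+8)/2}$.

The next theorem covers all horizons and both kinds of feedback.

**Theorem 3.** *All Horizons and Active Feedback.* Put $\lambda=(\log N)/\beta$. For all $2\le K\le N$ and $T\ge1$,

$$V_T-(1-\alpha)T=\Theta\Big(\alpha\min\Big\{T,\ \sqrt{\lambda T},\ \frac{\lambda}{\log(1/\alpha)}\Big\}\Big). \tag{7}$$

The implied constants are absolute, and the last entry is infinite when $K=N$. Moreover, suppose that $N\to\infty$, $\alpha\to\alpha_0\in(0,1)$ and $T/\log N\to\infty$. Then, under active feedback,

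$$V_T=(1-\alpha)T+\Big(\frac{\kappa(\alpha_0)}{\alpha_0}+o(1)\Big)\log N. \tag{8}$$

In this regime, never evaluating the stragglers multiplies the second term by $N/K$.

Plain exponential weights already attain the right order in Theorem 2, provided that the learning rate does not shrink with $T$.

**Proposition 4.** *Exponential Weights.* Let $K<N$ and $\eta_0=\alpha^{-1}\log(1/\alpha)$. Under full feedback, rule (5) with $p_{j,t}\propto e^{-\eta_0L_{j,t-1}}$ satisfies

$$\mathcal R_{i,T}\le\Big(1-\frac KN\Big)T+\frac KN\cdot\frac{\log N}{\log(N/K)}.$$

Finally, we return to the refined benchmark. As in [1], the active set is common to all nodes, and after each round every node can evaluate all local and refined models.

**Theorem 5.** *Both Benchmarks.* Let $K<N$, $\rho\in(0,1]$ and $h=\log(eN/\rho)$. There is a protocol whose outputs all lie in the convex hull of the active local models and which guarantees, for every node $i$:

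1. $\mathcal R^{ref}_{i,T}\le2\sqrt{hT}$ on every sample path;
2. $\mathcal R_{i,T}\le(1-\alpha)T+\kappa(\alpha)\log N+\frac{2K}{N-K}+2\rho\sqrt T$;
3. $\mathcal R_{i,T}\le(1-\alpha)L_T+\sqrt{(T/2)\log K}+2\sqrt{hT}$.

With $\rho=1$, item 1 replaces the whole of (1) by $2\sqrt{T\log(eN)}$. With $\rho=1/(N\sqrt T)$, item 1 is $O(\sqrt{T\log(NT)})$, while item 2 keeps the precision of Theorem 2. All proofs are in the Appendix.

### 4.6 Numerical Comparison

The table lists the coefficient of $\log N$ in the full-feedback bounds, rounded to two significant figures.

| $K/N$ | 0.1 | 0.5 | 0.9 |
|---|---|---|---|
| Hedge reduction (3) | 0.10 | 0.63 | 4.7 |
| Proposition 4 | 0.043 | 0.72 | 8.5 |
| Fed-Hyb (optimal) | 0.020 | 0.19 | 1.2 |

## 5 Conclusion

For long horizons and full feedback, we determined the minimax regret of aggregation with random stragglers to within $8K/(N-K)$. For every horizon and both kinds of feedback, we determined the order of its excess over $(1-K/N)T$. The full-feedback guarantee is compatible with sublinear regret against all refined models. Under active feedback, it remains open whether the error in (8) can be reduced to a constant.

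## 6 Appendix

### 6.1 Preliminary lemmas

Put $\gamma=1/\eta-1/(e^\eta-1)$.

**Lemma 1.** Equation (4) has a unique solution, (6) holds, and

$$re^{-\eta}=r-\eta,\qquad \gamma=1-\frac{r-1}{\eta}=a-b,\qquad\frac1{2r}\le\gamma\le\frac12,\qquad0<b\le\min\Big\{a,\frac12\Big\}.$$

*Proof.* The identities $re^{-\eta}=r-\eta$ and $\gamma=1-(r-1)/\eta$ follow from the definition of $r$. Also,

$$r=\frac\eta2+\frac\eta2\coth\frac\eta2=e^{\eta/2}\frac{\eta/2}{\sinh(\eta/2)},$$

so $1+\eta/2\le r\le e^{\eta/2}$. Hence $\gamma\le1/2$ and $0<b\le1/2$. From $e^\eta-1\ge\eta+\eta^2/2$ we get $\gamma\ge1/(2+\eta)\ge1/(2r)$.

Differentiation shows that the following maximum is attained at $x=\gamma$:

$$\max_{x\in[0,1]}\Big\{\frac1\eta\log(1-x+xe^\eta)-x\Big\}=1-b-\gamma=\frac{r-1-\log r}\eta.$$

For each $x\in(0,1)$, the expression in braces is strictly increasing in $\eta$, so the maximum is too. The maximum is continuous, with limits $0$ as $\eta\to0$ and $1$ as $\eta\to\infty$. Thus (4) has a unique solution, and at that solution $b+\gamma=a$.

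Hoeffding's lemma bounds the maximum by $\eta/8$, which gives $\kappa\le1/(8\varepsilon)$. Since $\log r\ge(r-1)/r\ge(r-1)e^{-\eta}$,

$$\eta a=\log r+1-re^{-\eta}\ge1-e^{-\eta}=\eta/r.$$

Therefore $r\ge1/a$ and $\eta a\ge\eta b=\log r\ge\log(1/a)$. This proves (6). □

The asymptotics stated after (6) follow from $\varepsilon\sim\eta/8$ as $\eta\to0$ and $\eta a\sim\log\eta$ as $\eta\to\infty$.

For $p\in[0,1]$, define

$$\chi_a(p)=\frac{ap}{p+a(1-p)}.$$

**Lemma 2.** Let $a\le\alpha$, and let $p_t$ be a positive probability vector determined before round $t$. Conditionally on the past, rule (5) has expected loss at most

$$1-\sum_j(1-\ell_{j,t})\chi_a(p_{j,t}).$$

*Proof.* Drop the index $t$. Conditioning on $j\in\mathcal S$ and applying Jensen's inequality,

$$\mathbb Ew_j\ge\frac{\alpha p_j}{p_j+\frac{K-1}{N-1}(1-p_j)}\ge\chi_\alpha(p_j)\ge\chi_a(p_j).$$

By convexity, the loss is at most $1-\sum_jw_j(1-\ell_j)$. □

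Let $D(x,p)=x\log(x/p)-x+p\ge0$. The Bregman divergence of $f$ is

$$D_f(x,p)=\kappa D(x,p)+A\,D(1-x,1-p).$$

The next lemma places both costs under one budget.

**Lemma 3.** For all $p\in(0,1)$ and $x,\ell\in[0,1]$,

$$(b-\ell)(x-p)-D_f(x,p)\le\varepsilon p-(1-\ell)\big(p-\chi_a(p)\big).$$

*Proof.* Both sides are affine in $\ell$, so it suffices to treat $\ell\in\{0,1\}$. For real $u$,

$$\max_{x\ge0}\big\{u(x-p)-\kappa D(x,p)\big\}=\kappa p\,(e^{\eta u}-1-\eta u).$$

We have $e^{\eta b}=r$ and $e^{\eta(b-1)}=r-\eta$. By (4), the right side therefore equals $\varepsilon p$ for both $u=b$ and $u=b-1$. The choice $u=b-1$ settles $\ell=1$.

Now let $\ell=0$. Put $y=x-p$ and $q=p/(a(1-p))$. The right side of the lemma is

$$\varepsilon p-\frac{\varepsilon p^2}{p+a(1-p)}=\frac{\varepsilon p}{1+q}.$$

If $y\le0$, the left side is nonpositive and we are done. If $y>0$, then

$$by-\kappa D(x,p)\le\min\{by,\varepsilon p\},\qquad D(1-x,1-p)\ge\frac{y^2}{2(1-p)}.$$

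The second inequality holds because $(z\log z)''\ge1/(1-p)$ for $0<z\le1-p$.

Set $s=\min\{by/(\varepsilon p),1\}$. By the definition of $A$,

$$\frac{Ay^2}{2(1-p)}=\varepsilon p\,q\Big(\frac{by}{\varepsilon p}\Big)^2\ge\varepsilon p\,qs^2.$$

Since $s\le 2s-s^2$, the left side of the lemma is at most

$$\varepsilon p\,(s-qs^2)\le\varepsilon p\,\big(2s-(1+q)s^2\big)\le\frac{\varepsilon p}{1+q}.\qquad\square$$

### 6.2 Proof of Theorem 1

Define the potential

$$\Phi_t=\min_p\sum_j\big(p_j\tilde L_{j,t-1}+f(p_j)\big),$$

where $p$ ranges over probability vectors. We bound its total change from both sides.

Since $f$ is strictly convex and $f'(0+)=-\infty$, the minimiser $p_t$ is unique and has all coordinates in $(0,1)$. First-order optimality gives, for every probability vector $x$,

$$\sum_j\big(x_j\tilde L_{j,t-1}+f(x_j)\big)=\Phi_t+\sum_jD_f(x_j,p_{j,t}).$$

Take $x=p_{t+1}$, discard the divergences with $j\notin\mathcal O_t$, and apply Lemma 3:

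$$\begin{aligned}
\Phi_{t+1}-\Phi_t&\ge\sum_{j\in\mathcal O_t}\big[p_{j,t+1}(\ell_{j,t}-b)+D_f(p_{j,t+1},p_{j,t})\big]\\
&\ge\sum_{j\in\mathcal O_t}\big[p_{j,t}(1-b-\varepsilon)-(1-\ell_{j,t})\chi_a(p_{j,t})\big].
\end{aligned}$$

The last summands are determined before $\mathcal O_t$ is drawn, and each is included with probability $\beta$. By Lemma 2,

$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge\beta\big(\mathbb E\mathcal L_{i,t}(\hat\theta_{i,t})-b-\varepsilon\big). \tag{9}$$

For the other side, let $j^*$ minimise $L_{j,T}$. Since $f(0)=f(1)=0$, we have $\Phi_{T+1}\le\tilde L_{j^*,T}$. Since $(1-x)\log(1-x)\ge-x$, we have $\Phi_1\ge-\kappa\log N-A$. Hence

$$\mathbb E[\Phi_{T+1}-\Phi_1]\le\beta(L_{j^*,T}-bT)+\kappa\log N+A. \tag{10}$$

Summing (9) and comparing with (10) gives $\mathcal R_{i,T}\le\varepsilon T+(\kappa\log N+A)/\beta$. By Lemma 1, $A\le\min\{2a,1\}/\varepsilon$. □

### 6.3 Proof of Theorem 2

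Take $a=\alpha$. The upper bound is Theorem 1.

In all our lower bounds, $\Gamma_{j,t}$ is the $j$-th unit vector and $\mathcal L_{i,t}(\theta)=\sum_j\theta_j\ell_{j,t}$ on the simplex. We draw the loss sequence independently of the active sets and of the rule. A lower bound on the average regret then holds for some fixed sequence.

Lower bounds from biased coins appear in Vovk [9]. To lose only an additive constant, we balance the coins by systematic sampling [10] and stop when one node stands out. With bias $1/2$, the balancing step would be the comb strategy of [11].

**Step 1: the loss sequence.** We first define a process for all $T$ rounds. Put

$$W_{j,t}=e^{\eta(bt-L_{j,t})},\qquad M_t=\sum_jW_{j,t},\qquad\pi_{j,t}=\frac{W_{j,t}}{M_t},$$

$$\mu_t=\max_j\pi_{j,t},\qquad Q_t=\sum_j\pi_{j,t}^2.$$

In round $t+1$, sort the nodes by decreasing $\pi_{j,t}$ and draw a fresh uniform $u\in[0,1)$. Give the node of rank $k$ the loss $1-g_{(k)}$, where

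$$g_{(k)}=\lfloor k\gamma+u\rfloor-\lfloor(k-1)\gamma+u\rfloor.$$

Given the past, each $g_j$ is Bernoulli with mean $\gamma$. Every partial sum of $g_{(k)}-\gamma$ has absolute value at most 1. Summation by parts therefore gives

$$\Big|\sum_j\pi_{j,t}(g_j-\gamma)\Big|\le\mu_t. \tag{11}$$

Let $\delta=1/(32r^2)$. Let $\tau$ be the first $t\in\{0,\dots,T\}$ with $\mu_t>\delta$, or $\infty$ if there is none, and put $\sigma=\min\{\tau,T\}$. The actual instance follows this process for $\sigma$ rounds. Afterwards, a fixed minimiser of $L_{j,\sigma}$ receives loss 0 and every other node receives loss 1.

In each round up to $\sigma$, any rule has conditional expected loss $1-\gamma=\varepsilon+b$. In each later round, its conditional expected loss is at least $\varepsilon$, the probability that the chosen node is inactive. Thus

$$V_T\ge\varepsilon T+\mathbb E\big[b\sigma-\min_jL_{j,\sigma}\big]=\varepsilon T+\kappa\,\mathbb E\log\max_jW_{j,\sigma}. \tag{12}$$

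We claim that

$$\mathbb E\log\max_jW_{j,\sigma}\ge\log(N\delta)-\tfrac52. \tag{13}$$

If $1/N>\delta$, then $\sigma=0$ and the claim is immediate. Assume from now on that $1/N\le\delta$.

**Step 2: the total weight stays large.** Condition on the history at a time $t<\sigma$, and drop the index $t$. By Lemma 1, the next round multiplies $W_j$ by

$$X_j=re^{-\eta(1-g_j)}=1+\eta(g_j-\gamma)\in(0,r].$$

This factor has mean 1 and variance $v=\eta^2\gamma(1-\gamma)\ge\eta^2/(4r)$.

The total $M$ is multiplied by $Z=\sum_j\pi_jX_j$, which also has mean 1. By (11) and $\eta\le r$, we have $|Z-1|\le\eta\mu\le1/2$. Consequently,

$$\mathbb E\log Z\ge-\mathbb E(Z-1)^2\ge-\eta^2\mu^2\ge-\eta^2Q. \tag{14}$$

The growth of $Q$ compensates for this decrease. Since $\mathbb E|X_j-1|=2\eta\gamma(1-\gamma)$,

$$\mathbb E[X_j^2(Z-1)]=\mathbb E[(X_j^2-1)(Z-1)]\le2r\,\eta\mu\,\mathbb E|X_j-1|=4rv\mu.$$

Using $Z^{-2}\ge1-2(Z-1)$, the next value $Q^+$ satisfies

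$$\mathbb EQ^+=\sum_j\pi_j^2\,\mathbb E\frac{X_j^2}{Z^2}\ge Q(1+v-8rv\mu)\ge Q\Big(1+\frac v2\Big)\ge Q+\frac{\eta^2Q}{8r}. \tag{15}$$

By (14) and (15), $\log M_t+8rQ_t$ is a submartingale up to time $\sigma$. Also $Q_\sigma\le\mu_\sigma\le2r\delta$, so $8rQ_\sigma\le1/2$. Optional stopping, applied to this process and to the martingale $M_t$, gives

$$\mathbb E\log M_\sigma\ge\log N-\tfrac12,\qquad\mathbb EM_\sigma=N. \tag{16}$$

**Step 3: the process usually stops in time.** In the unstopped process, each $L_{j,T}$ is binomial with mean $(b+\varepsilon)T$. By Hoeffding's inequality, with probability at least $1-Ne^{-\varepsilon^2T/2}\ge1-1/N$, every $L_{j,T}$ is at least $(b+\varepsilon/2)T$.

On that event, $\eta\ge8\varepsilon$ gives $W_{j,T}\le e^{-4\varepsilon^2T}\le1/N$ for all $j$, so $M_T\le1$. Hence

$$\mathbb P(\tau>T)\le\frac1N+\mathbb P(M_\sigma\le1).$$

Put $Y=M_\sigma/N$. The variable $Y-1-\log Y$ is nonnegative, and by (16) its mean is at most $1/2$. It is at least $\log N-1$ when $M_\sigma\le1$. Therefore $\mathbb P(M_\sigma\le1)\log N\le3/2$, and

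$$\mathbb P(\tau>T)\log N\le2. \tag{17}$$

**Step 4: combining the bounds.** We have $\max_jW_{j,\sigma}\ge\delta M_\sigma$ when $\tau\le T$, and $\max_jW_{j,\sigma}\ge M_\sigma/N$ always. Together with (16) and (17), this proves (13).

Since $\log32+5/2<6$, inequality (12) yields

$$V_T\ge\varepsilon T+\kappa\log N-2b-6\kappa.$$

By Lemma 1, $b\le\alpha$ and $\kappa\le\alpha/\log(1/\alpha)\le\alpha/\varepsilon$. Hence $2b+6\kappa\le8\alpha/\varepsilon=8K/(N-K)$. □

### 6.4 Proof of Theorem 3

Write $E_T=V_T-(1-\alpha)T$.

**Upper bounds.** Trivially $E_T\le\alpha T$. For $\alpha<1$, the ratio $\log(1/\alpha)/(1-\alpha)$ is decreasing in $\alpha$, so it is at most $2\log N$. Theorem 1 with $a=\alpha$ and (6) therefore give $E_T\le5\alpha\lambda/\log(1/\alpha)$.

These two bounds imply $E_T\le5\alpha\sqrt{\lambda T}$ if $T\le4\lambda$ or $1-\alpha\ge\sqrt{\lambda/T}$. Otherwise, take $a=1-\sqrt{\lambda/T}$, so that $1/2<a<\alpha$. Theorem 1 gives

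$$V_T\le\sqrt{\lambda T}+\frac{\log N+8}{8\beta}\sqrt{T/\lambda}\le3\sqrt{\lambda T}\le6\alpha\sqrt{\lambda T}.$$

This proves the upper bound in (7). The upper bound in (8) is Theorem 1 with $a=\beta=\alpha$.

**A planted node.** We use a standard change of measure. Fix $0<\gamma_0<\gamma_1\le1$ and $n\le T$, and choose a node $J$ uniformly. Given $J$, the losses in the first $n$ rounds are independent and binary. They equal 0 with probability $\gamma_1$ for node $J$ and with probability $\gamma_0$ for the others. Afterwards, $J$ has loss 0 and the others have loss 1. Comparing with $J$, the average regret of any rule exceeds $(1-\alpha)T$ by at least

$$\sum_{t=1}^n\big[(\gamma_1-\gamma_0)(1-\mathbb Ew_{J,t})-(1-\alpha)\big]. \tag{18}$$

Let $\mathbb P_j$ be the law of the first $n$ rounds given $J=j$. Let $\mathbb P_0$ be the law in which every node has parameter $\gamma_0$. Write $\Lambda_{j,t}$ for the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on the observations through round $t$. For $H>0$ and $t\le n$,

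$$\mathbb E_j\big[w_{j,t}\mathbf 1\{\Lambda_{j,t-1}\le H\}\big]\le H\,\mathbb E_0w_{j,t}.$$

On the complementary event we use $w_{j,t}\le\mathbf 1\{j\in\mathcal S_t\}$. Averaging over $j$ gives

$$\mathbb Ew_{J,t}\le\frac HN+\alpha\,\mathbb P(\Lambda_{J,t-1}>H). \tag{19}$$

**Lower bound in (7).** Take $\gamma_1=1$, $\gamma_0=\alpha/8$ and $H=K/2\ge1$. If $J$ has been observed $B$ times, its likelihood ratio is $(8/\alpha)^B$. This can exceed $H$ only if

$$B\ge B_0:=\max\Big\{1,\frac{\log(K/2)}{\log(8/\alpha)}\Big\}\ge\frac{\log N}{2\log(8/\alpha)}.$$

Take $n=\min\{T,\lceil B_0/(4\beta)\rceil\}$. For $t\le n$, Markov's inequality bounds the probability in (19) by $\beta(t-1)/B_0\le1/4$. Thus $\mathbb Ew_{J,t}\le3\alpha/4$, and each summand of (18) is at least $\alpha/8$. Hence

$$E_T\ge\frac\alpha8\min\Big\{T,\frac{\lambda}{8\log(8/\alpha)}\Big\}. \tag{20}$$

If $\alpha\le7/8$, then $\log(8/\alpha)=O(\log(1/\alpha))$, and (20) suffices. If $\alpha>7/8$ and $T\le\log_2N$, then (20) gives $E_T=\Omega(T)$, which also suffices.

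In the remaining case we use a standard block construction. Put

$$k=\lfloor\log_2N\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac Tk,\frac1{64(1-\alpha)^2}\Big\}\Big\rfloor\ge1.$$

Label the nodes by strings in $\{0,1\}^k$, using every string, and run $k$ blocks of $m$ rounds. In each round of block $s$, draw a fair bit. A node has loss 0 if its $s$-th bit agrees with the drawn bit, and loss 1 otherwise. After the blocks, give a best node loss 0 and all others loss 1.

Any rule has expected loss $m/2$ per block. The best node has loss $(m-|Y|)/2$ in a block, where $Y$ is a sum of $m$ independent signs. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{m/3}.$$

Therefore

$$E_T\ge k\Big(\frac{\sqrt m}4-(1-\alpha)m\Big)\ge\frac{k\sqrt m}8=\Omega\Big(\min\Big\{\sqrt{T\log N},\frac{\log N}{1-\alpha}\Big\}\Big).$$

Since $\beta\ge7/8$ and $1-\alpha\le\log(1/\alpha)$, this completes the proof of (7).

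**Lower bound in (8).** Use the constants of Section 4.3 with $a=\alpha$, and take $\gamma_0=\gamma$ and $\gamma_1=r\gamma$. By Lemma 1, $1-\gamma_1=(1-\gamma)re^{-\eta}$. Each observation of $J$ therefore multiplies its likelihood ratio by $re^{-\eta\ell_{J,t}}$. The mean logarithm of this factor is the Bernoulli relative entropy

$$d=\log r-\eta(1-\gamma_1)=\eta(\gamma_1-\gamma-\varepsilon)>0.$$

All these constants have finite positive limits as $\alpha\to\alpha_0$.

Fix $\xi\in(0,1/2)$, and take $H=N^{1-\xi}$ and $n=\lfloor(1-2\xi)\log N/(\alpha d)\rfloor$. Eventually $n\le T$. For $t\le n$, the variable $\log\Lambda_{J,t-1}$ is a sum of independent bounded increments. Its mean is at most $(1-2\xi)\log N$, and its variance is $O(\log N)$.

Chebyshev's inequality and (19) give $\mathbb Ew_{J,t}=o(1)$, uniformly over $t\le n$ and over rules. By (18),

$$E_T\ge n\big(\kappa d-o(1)\big)=\big(1-2\xi-o(1)\big)\frac\kappa\alpha\log N.$$

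Letting $\xi\to0$ completes the proof. □

### 6.5 Proof of Proposition 4

We claim that, for every probability vector $p$ and every $\ell\in[0,1]^N$,

$$1-\sum_j(1-\ell_j)\chi_\alpha(p_j)+\frac1{\eta_0}\log\sum_jp_je^{-\eta_0\ell_j}\le1-\alpha. \tag{21}$$

The left side is convex in $\ell$, so we may take $\ell$ binary. Let $x$ be the total weight of the nodes with loss 0. The function $\chi_\alpha$ is concave and vanishes at 0, so it is subadditive. Also $e^{-\eta_0}\le\alpha$. The left side of (21) is thus at most

$$1-\chi_\alpha(x)+\frac1{\eta_0}\log\big(x+\alpha(1-x)\big).$$

Put $s=\alpha(1-x)/(x+\alpha(1-x))$. Then $\chi_\alpha(x)=\alpha(1-s)$, and the weighted AM–GM inequality gives

$$x+\alpha(1-x)=\frac{\alpha}{\alpha(1-s)+s}\le\alpha^s.$$

Since $\eta_0^{-1}\log\alpha^s=-\alpha s$, inequality (21) follows.

Now sum (21) over the rounds and apply Lemma 2. The logarithms telescope to

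$$\log\Big(\frac1N\sum_je^{-\eta_0L_{j,T}}\Big)\ge-\eta_0\min_jL_{j,T}-\log N,$$

which gives the bound. □

### 6.6 Proof of Theorem 5

We use the device of anchoring multiplicative weights at a default predictor [12, 13], and couple the nodes through a fixed point.

Let $u_{i,t}$ be the output of Fed-Hyb at node $i$ with $a=\alpha$. Let $e_{i,t}$ be the output of (5) with exponential weights at rate $\sqrt{8(\log K)/T}$. For each fixed $K$-set $S$, these weights restricted to $S$ have regret at most $\sqrt{(T/2)\log K}$ against the best node of $S$ [2, Theorem 2.2]. The weights do not depend on the active sets, so averaging over $S$ shows that $e_{i,t}$ satisfies (2).

Put $\nu=\min\{1/2,\sqrt{h/T}\}$ and $m_{ij,1}=\rho/N$. Write $\xi_{ij,t}=\hat\theta_{j,t}$ for $j\ne i$, and $\xi_{ii,t}=e_{i,t}$. In round $t$, the server solves the linear system

$$\hat\theta_{i,t}=\frac{u_{i,t}+\sum_jm_{ij,t}\,\xi_{ij,t}}{C_{i,t}},\qquad C_{i,t}=1+\sum_jm_{ij,t},\qquad i=1,\dots,N.$$

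The right side is a contraction in the maximum norm over nodes. It maps $\big(\mathrm{conv}\{\Gamma_{j,t}:j\in\mathcal S_t\}\big)^N$ into itself, so the system has a unique solution and that solution lies in this set. After the round, set

$$m_{ij,t+1}=m_{ij,t}(1+\nu d_{ij,t}),\qquad d_{ij,t}=\mathcal L_{i,t}(u_{i,t})-\mathcal L_{i,t}(\xi_{ij,t})\in[-1,1].$$

By convexity,

$$\frac{C_{i,t+1}}{C_{i,t}}\le1+\nu\big(\mathcal L_{i,t}(u_{i,t})-\mathcal L_{i,t}(\hat\theta_{i,t})\big).$$

Taking logarithms, summing, and using $C_{i,1}=1+\rho$, we obtain

$$\nu\sum_t\big(\mathcal L_{i,t}(\hat\theta_{i,t})-\mathcal L_{i,t}(u_{i,t})\big)\le\rho-\log C_{i,T+1}. \tag{22}$$

Since $C_{i,T+1}\ge1$, the extra loss over Fed-Hyb is at most $\rho/\nu\le2\rho\sqrt T$. With Theorem 1, this proves item 2.

Next, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence, for every $j$,

$$\log C_{i,T+1}\ge\log m_{ij,T+1}\ge\log(\rho/N)+\nu\sum_td_{ij,t}-\nu^2T.$$

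Substituting this into (22) gives

$$\sum_t\big(\mathcal L_{i,t}(\hat\theta_{i,t})-\mathcal L_{i,t}(\xi_{ij,t})\big)\le\frac h\nu+\nu T.$$

If $T\ge4h$, the right side equals $2\sqrt{hT}$. Otherwise the left side is at most $T\le2\sqrt{hT}$. The cases $j\ne i$ prove item 1, and the case $j=i$ together with (2) proves item 3. □
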